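# Sparse Binary Zero-Sum Games Below Linear Cost: A Tight Trade-off with Best-Response Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Auger et al. (2014) solve a $K\times K$ zero-sum game with entries in $\{0,1\}$ in time $O(k^{3k}K\log K)$, provided that its equilibrium is unique and has supports of size at most $k$. They ask for assumptions that would bring the dependence on $K$ down to $\sqrt K$ or $\log K$. We grant the solver exact best-response oracles and show that saving any power of $K$ costs a factor $k^{\Omega(k)}$.

We charge one *move* for each oracle call and for each action that the algorithm names, including those in the strategies it submits. Payoffs between known actions are free, and so is computation. For $2\le k\le K/2$, every randomized algorithm needs $\min\{K/(12k),\,k^k2^{-O(k)}\}$ moves, which also bounds its time from below. Conversely, $\sqrt K\,k^{k/2}\,\mathrm{poly}(k,\log K)$ moves suffice; this upper bound counts moves, not time. If the oracles may break ties arbitrarily, then for $a,b\ge0$ a bound of $K^ak^{bk}$ moves is attainable, up to arbitrarily small losses in the exponents, if and only if $a\ge 1/2$ and $a+b\ge1$.

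**Keywords:** Zero-sum matrix games, sparse equilibria, best-response oracles, lower bounds.

## 1. Introduction

An $\epsilon$-approximate Nash equilibrium (NE) of a $K\times K$ zero-sum game can be found in time $\tilde O(K/\epsilon^2)$ (Grigoriadis and Khachiyan, 1995). Auger et al. (2014) turn this into an exact algorithm for binary games whose NE is unique and has supports of size at most $k$. Their running time is $O(k^{3k}K\log K)$, so the method is meant for $k$ below $\log K/\log\log K$. They also point out that a cost linear in $K$ is often too large, and propose to look for sublinear algorithms under extra assumptions.

Two later results suggest that both factors can be reduced. Maiti et al. (2023) find the NE from $\tilde O(Kk^5)$ entries, so the number of queries need not be superexponential in $k$. Their lower bound, for finding all equilibria of a real matrix, is $\Omega(Kk)$. Hazan and Koren (2016) assume best-response oracles and find an $\epsilon$-NE in time $\tilde O(\sqrt K/\epsilon^2)$. Their lower bound is $\tilde\Omega(\sqrt K)$. Larger lower bounds are known for the double oracle algorithm of McMahan et al. (2003), even for small supports (Zhang and Sandholm, 2024), but they are specific to that algorithm. None of these results excludes a cost of $\sqrt K\,\mathrm{poly}(k,\log K)$ for sparse binary games with oracles.

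We show that the two improvements cannot be combined. Let $N(K,k)$ be the number of moves (actions named and oracle calls, see Section 2.2) needed to solve these games. For $2\le k\le K/2$ and an absolute constant $c>0$, Theorem 8 gives

$$\max\Big\{\tfrac14\sqrt K,\ \min\big\{\tfrac{K}{12k},\,(ck)^k\big\}\Big\}\ \le\ N(K,k)\ \le\ \min\Big\{2K,\ \sqrt K\,k^{k/2}\,\mathrm{poly}(k,\log K)\Big\}.$$

These bounds determine all attainable exponents in a guarantee of the form $K^ak^{bk}$. They also show that $\ln K/\ln\ln K$ is a sharp threshold. For $k\sim\alpha\ln K/\ln\ln K$, the oracles save a power of $K$ in the number of moves if $\alpha<1$, and do not if $\alpha\ge1$.

The main contribution is the term $(ck)^k$. To our knowledge it is the first lower bound for this class of games that is superpolynomial in $k$. It uses no complexity assumption, and it persists for stronger oracles, including softmax sampling. The proof hides a small ill-conditioned game in a large random one. The small game carries the unique NE, yet each of its actions, taken alone, looks like a sequence of coin flips with bias at most $k^{-k/2}2^{O(k)}$.

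Section 2 gives the model and the algorithms. Section 3 contains the proofs, and Section 4 discusses their scope.

## 2. Algorithms with best-response oracles

Section 2.1 fixes the class of games and Section 2.2 the cost model. Section 2.3 describes the algorithm behind the upper bound.

### 2.1. Sparse binary games

A game is a matrix $M\in\{0,1\}^{K\times K}$. The players choose $x$ and $y$ in the probability simplex $\Delta$. The row player maximizes $x^TMy$ and the column player minimizes it. We write $v$ for the value. A strategy is optimal if it guarantees $v$, and an NE is a pair of optimal strategies.

We call $M$ **$k$-sparse** if it has exactly one NE $(x^*,y^*)$ and the supports $S$ of $x^*$ and $T$ of $y^*$ have at most $k$ elements each. Algorithms know $K$ and $k$.

### 2.2. Moves and selection queries

An algorithm maintains a *population*, consisting of a set $I$ of rows and a set $J$ of columns, both initially empty. A **move** does one of the following:

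- It adds a row or column of the algorithm's choice.
- It submits a mixed strategy supported in the population, receives an exact pure best response of the opponent in the full game, and adds that response.

After each move the algorithm learns the whole submatrix $M_{I,J}$. Its output must be supported in the population.

We define $N(K,k)$ as the least $Q$ such that some randomized algorithm with at most $Q$ moves outputs the NE with probability at least $2/3$. This must hold for every $k$-sparse game and every way of breaking ties between best responses.

In the model of Hazan and Koren (2016), entries and best responses take unit time, and mixed strategies are stored as lists of atoms. Every index used there has to be written down at some point. An algorithm running in time $t$ can therefore be simulated with $O(t)$ moves, so our lower bounds apply to its running time.

The main lower bound allows a more general operation. In a **selection query** for rows, the algorithm chooses arbitrary functions $\varphi_1,\dots,\varphi_K:\{0,1\}^J\to\mathbb R$. The least index $i$ maximizing $\varphi_i(M_{i,J})$ is returned and added to the population. Column queries are symmetric. One selection query can simulate any of the following:

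- Adding row $i_0$: take $\varphi_{i_0}=1$ and all other scores $0$.
- A best response to $y$: take $\varphi_i=(My)_i$. Adding small enough random constants breaks ties uniformly.
- Drawing a row with probability proportional to $\exp(\eta(My)_i)$: add independent standard Gumbel variables to the scores $\eta(My)_i$.

### 2.3. Damped double oracle with repeated truncation

An *anchor* consists of a number $\lambda\in(0,1]$ and two nonnegative vectors $\hat x,\hat y$, each of total mass $1-\lambda$ and supported in the population. It defines a *local game* on $\Delta\times\Delta$ and its duality gap:

$$F(p,q)=\lambda^{-2}(\hat x+\lambda p)^TM(\hat y+\lambda q),\qquad \mathrm{gap}_F(p,q)=\max_{z\in\Delta}F(z,q)-\min_{z\in\Delta}F(p,z).$$

A best response to $q$ in the local game is a best response to $\hat y+\lambda q$ in $M$, so it costs one move. The same holds for $p$.

Alg. 1 solves a local game approximately. It combines a random sample with best responses, an idea of Hazan and Koren (2016) that goes back to Aldous (1983). Its steps are an implicit discretization of the continuous best-response dynamics (see Hofbauer and Sorin, 2006), and each step is computed by double oracle. We write $p(R)=\sum_{i\in R}p_i$.

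---

**Algorithm 1** Damped double oracle.

**Input:** an anchor and $\epsilon,\delta\in(0,1/2]$.

1. Set $\eta=\epsilon/24$, $\beta=8\eta$, and
$$L=\lceil\eta^{-1}\ln(5/\beta)\rceil,\quad n=\lceil\eta^{-1}\ln(2KL)\rceil,\quad \Lambda=\ln(2^{L+1}K^{nL+1}/\delta),\quad r=\lceil\sqrt{K\Lambda}\,\rceil.$$
2. Draw $r$ rows and $r$ columns uniformly and independently. Add the resulting sets $R$ and $C$ to the population. Define $G(p,q)=F(p,q)+\beta p(R)-\beta q(C)$.
3. Let $p_0$ be a pure best response in $F$ to some column of $C$, and $q_0$ a pure best response in $F$ to some row of $R$.
4. For each step $t=1,\dots,L$, repeat the following *trial*, in which $I,J$ denote the population at the start of the trial.
   - For $p'$ supported in $I$ and $q'$ supported in $J$, write $p=(1-\eta)p_{t-1}+\eta p'$ and $q=(1-\eta)q_{t-1}+\eta q'$. Compute an equilibrium $(p',q')$ of the restricted game with payoff $G(p,q)$.
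   - Ask for best responses $i$ to $q$ and $j$ to $p$ in the game $F$.
   - Call $i$ *improving* if, in the game $G$, it does strictly better against $q$ than every row of $I$. Define an improving column likewise.
   - If neither answer is improving, set $(p_t,q_t)=(p,q)$ and end the step.

**Output:** $(p_L,q_L)$.

---

Auger et al. (2014) truncate an approximate NE once. Alg. 2 truncates repeatedly, which allows a much coarser precision in each call. Restarting an approximate solver under an error bound is a known device (Gilpin et al., 2012). Throughout the paper,
$$H=(k+1)^{(k+1)/2}.$$

---

**Algorithm 2** Repeated truncation.

**Input:** a $k$-sparse game.

1. Set $\epsilon=1/(16kH)$, $\ell=\lceil\log_2H\rceil$, $\delta=1/(3\ell+3)$ and $\hat x=\hat y=0$.
2. For $\lambda=1,\frac12,\dots,2^{-\ell}$:
   - Run Alg. 1 with fresh randomness to get $(p,q)$. Put $x=\hat x+\lambda p$ and $y=\hat y+\lambda q$.
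   - Put $x^-_i=\max\{x_i-\lambda/(8k),0\}$ and replace $\hat x$ by $(1-\lambda/2)\,x^-/\|x^-\|_1$. Define $y^-$ and update $\hat y$ in the same way.

**Output:** the NE of $M$ restricted to the supports of the last $x^-$ and $y^-$.

---

## 3. Analysis

After the notation of Section 3.1, Section 3.2 builds a small game and Section 3.3 hides it in a large one. Section 3.4 proves a stability estimate, which Section 3.5 uses to analyze the algorithms. Section 3.6 combines the lower and upper bounds.

### 3.1. Terminology

We write $e_i$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $V(y)=\max_i(My)_i$. A *support action* is a row of $S$ or a column of $T$.

In Lemmas 1 and 2 and Theorem 3, entries are $\pm1$. The map $z\mapsto(1+z)/2$ converts such a matrix into a binary one with the same equilibria and best responses.

We use two published facts.

**(A)** There is a constant $c_0>0$ such that, for every $n\ge1$, some nonsingular $n\times n$ matrix with entries $\pm1$ has an inverse with an entry of absolute value at least $(c_0n)^{n/2}$ (Alon and Vu, 1997; see also Hansen et al., 2013, Theorem 16).

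**(B)** If the NE is unique, then $(M^Tx^*)_j>v$ for $j\notin T$ and $(My^*)_i<v$ for $i\notin S$. Moreover, the restriction of $(x^*,y^*)$ is the only NE of $M_{S,T}$ (see Auger et al., 2014, Corollary 3).

### 3.2. Games of small value

The first lemma combines the sign-switching argument of Hansen et al. (2013) with the argument of Kaplansky (1945) for completely mixed games.

**Lemma 1** *For every $n\ge1$ there are $m\le n$, a nonsingular $A\in\{\pm1\}^{m\times m}$, strictly positive probability vectors $u,w$, and $0<\sigma\le(c_0n)^{-n/2}$ such that*
$$u^TA=\sigma\mathbf 1^T,\qquad Aw=\sigma\mathbf 1.$$

**Proof** Take a matrix $A_0$ from (A). Change the signs of its rows and columns so as to maximize $Z=\mathbf 1^TA_0^{-1}\mathbf 1$. For independent uniform sign vectors $z,z'$ we have
$$\mathbb E\big[z_iz'_j\cdot z^TA_0^{-1}z'\big]=(A_0^{-1})_{ij}.$$
Hence $Z\ge\max_{i,j}|(A_0^{-1})_{ij}|\ge(c_0n)^{n/2}$.

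By maximality, all row and column sums of $A_0^{-1}$ are nonnegative. So $A_0^{-1}\mathbf 1/Z$ and $(A_0^{-1})^T\mathbf 1/Z$ are probability vectors. Each gives payoff $1/Z$ against every reply, and $A_0$ has value $\sigma=1/Z$.

Let $A$ be a minimal submatrix of $A_0$ with value $\sigma$. All its optimal strategies are strictly positive, since an action unused by an optimal strategy could be deleted without changing the value. Optimal strategies $u,w$ therefore satisfy the two equations of the lemma.

Suppose that $Az=0$ with $z\ne0$. Then $\sigma\mathbf 1^Tz=u^TAz=0$. Moving from $w$ in direction $z$ until a coordinate vanishes gives an optimal strategy that is not strictly positive, a contradiction. So the columns of $A$ are independent. The same argument applies to the rows, and $A$ is square and nonsingular. ∎

To hide a game, we need many other actions that are all strictly suboptimal against its equilibrium and whose average entries are close to zero. The rows of $-A$ would serve as the extra rows. The columns of $A$ have a small average too, but they tie with the value, which would destroy uniqueness. The next construction adds four rows and four columns to separate the value from the payoff of these columns.

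**Lemma 2** *Let $A,u,w,\sigma$ be as in Lemma 1 and let $s=m+4$. There are a nonsingular $B\in\{\pm1\}^{s\times s}$, strictly positive probability vectors $x^*,y^*$, a number $v>0$, and random vectors $\xi,\pi\in\{\pm1\}^s$ such that:*

*a) $(x^*)^TB=v\mathbf 1^T$ and $By^*=v\mathbf 1$;*

*b) $\xi^Tx^*=3v$ and $\pi^Ty^*=-v$ for every outcome of $\xi$ and $\pi$;*

*c) every coordinate of $\mathbb E\xi$ and of $\mathbb E\pi$ has absolute value at most $\sigma$.*

**Proof** Let $a$ be the first column of $A$, and put

$$B=\left(\begin{array}{r|rrrr}A&a&a&-a&-a\\ \hline -\mathbf 1^T&-1&1&1&1\\ -\mathbf 1^T&1&-1&1&1\\ \mathbf 1^T&-1&-1&1&-1\\ \mathbf 1^T&-1&-1&-1&1\end{array}\right).$$

Consider the positive vectors
$$\bar x=(3u;\ 2\sigma,\,2\sigma,\,\sigma,\,\sigma),\qquad \bar y=\Big(w+2\sigma e_1;\ \tfrac{1+\sigma}2,\,\tfrac{1+\sigma}2,\,\tfrac{1+3\sigma}2,\,\tfrac{1+3\sigma}2\Big).$$
Both have sum $3+6\sigma$.

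Against $\bar x$, each of the first $m$ columns gives $3\sigma-4\sigma+2\sigma$. The next two give $3\sigma-2\sigma$, and the last two give $-3\sigma+4\sigma$. Thus $\bar x^TB=\sigma\mathbf 1^T$.

Against $\bar y$, the first $m$ rows give $\sigma\mathbf 1+\big(2\sigma+(1+\sigma)-(1+3\sigma)\big)a$. The next two give $-(1+2\sigma)+(1+3\sigma)$, and the last two give $(1+2\sigma)-(1+\sigma)$. Thus $B\bar y=\sigma\mathbf 1$. Normalizing $\bar x$ and $\bar y$ proves a), with $v=\sigma/(3+6\sigma)$.

Suppose that $B$ annihilates $(z;z_1,z_2,z_3,z_4)$, where $z\in\mathbb R^m$ and $z_1,\dots,z_4$ are the last four coordinates. The last four rows force $z_1=z_2=z_3=z_4=\mathbf 1^Tz/2$. The first $m$ rows then give $Az=0$, so the whole vector vanishes. Hence $B$ is nonsingular.

Let $\xi=(Ae_j;\ \tau,-\tau,\tau,-\tau)$, where $j$ has law $w$ and $\tau$ is a uniform sign. Then $\xi^T\bar x=3\sigma$ and $\mathbb E\xi=(\sigma\mathbf 1;0,0,0,0)$. Let $\pi=-B^Te_i$, where $i$ has law $x^*$. Then $\pi^Ty^*=-v$ and $\mathbb E\pi=-v\mathbf 1$. This proves b) and c). ∎

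### 3.3. Hidden Nash equilibria

**Theorem 3** *Let $k\ge5$ and $K\ge2k$, and let $\sigma$ be given by Lemma 1 with $n=k-4$. There is a distribution on $k$-sparse $K\times K$ games under which any randomized algorithm making at most $Q$ selection queries obtains a support action with probability at most*
$$\frac{4kQ}{K}+2k\sigma\sqrt Q. \tag{1}$$
*Consequently, for an absolute constant $c\in(0,1/4]$, obtaining even one support action with probability $2/3$ requires*
$$Q\ge\min\{K/(12k),\ (ck)^k\}.$$

**Proof** *The distribution.* Take $B,\xi,\pi$ from Lemma 2, so that $s\le k$. Choose independent, uniformly random ordered lists $S$ of $s$ distinct rows and $T$ of $s$ distinct columns. Set $M_{S,T}=B$. Fill in the rest independently:

- for each $j\notin T$, the vector $M_{S,j}$ is a copy of $\xi$;
- for each $i\notin S$, the vector $M_{i,T}$ is a copy of $\pi$;
- every other entry is a uniform sign.

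Extend $x^*$ and $y^*$ by zeros. By Lemma 2 a) and b), they form an NE of value $v$. Any optimal $y$ satisfies
$$v\ge(x^*)^TMy=v+2v\sum_{j\notin T}y_j,$$
so it is supported in $T$. As $x^*$ is positive on $S$, this forces $By_T=v\mathbf 1$, and hence $y=y^*$. Any optimal $x$ satisfies $v\le x^TMy^*=v-2v\sum_{i\notin S}x_i$, and $x=x^*$ follows in the same way. Every outcome is therefore $k$-sparse.

*Runs with forbidden actions.* Fix the random choices of the algorithm, and let it stop on any history for which its behavior is undefined. For a set $X$ of rows and a set $Y$ of columns, let $\mathrm{run}(X,Y)$ be the execution in which queries maximize only over rows outside $X$ and columns outside $Y$. The real execution is $\mathrm{run}(\emptyset,\emptyset)$. Induction on the queries gives two properties.

1. $\mathrm{run}(X,Y)$ is determined by $X$, $Y$ and the entries $M_{ij}$ with $i\notin X$ and $j\notin Y$.
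2. If $X\subseteq X'$ and $Y\subseteq Y'$, then $\mathrm{run}(X,Y)$ and $\mathrm{run}(X',Y')$ agree as long as the former returns no row of $X'$ and no column of $Y'$.

Fix a position in the list $S$. Let $h$ be the row at this position and put $S'=S\setminus\{h\}$. Let $E$ be the event that $\mathrm{run}(S',T)$ returns $h$. If $h$ is the first support action returned in the real execution, then $E$ holds by property 2. We bound $\mathbb P(E)$ by comparison with the law $\mathbb P_0$ in which the entries $M_{hj}$, $j\notin T$, are replaced by independent uniform signs.

*An unbiased row is rarely returned.* Under $\mathbb P_0$, condition on $S'$ and $T$. The submatrix left after deleting these rows and columns is uniform and independent of $h$. By property 1, $\mathrm{run}(S',T)$ is independent of $h$. It returns at most $Q$ rows, while $h$ is uniform among $K-s+1$ rows. Thus
$$\mathbb P_0(E)\le\frac{Q}{K-s+1}\le\frac{2Q}{K}. \tag{2}$$

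*The bias changes little.* Now condition instead on the lists $S,T$ and on all $M_{ij}$ with $i\notin S$ and $j\notin T$. These data have the same law under $\mathbb P$ and $\mathbb P_0$. They determine $\mathrm{run}(S,T)$, and with it the set $J$ of columns it returns. We have $|J|\le Q$ and $J\cap T=\emptyset$.

By property 2, $E$ holds exactly when, at some row query of $\mathrm{run}(S,T)$, row $h$ would have been preferred to the row returned. So $E$ is now a function of $(M_{hj})_{j\in J}$.

Under $\mathbb P$ these entries come from independent copies of $\xi$. They are independent signs with a common mean $\mu$, and $|\mu|\le\sigma$ by Lemma 2 c). Under $\mathbb P_0$ they are uniform. The Kullback–Leibler divergence per entry is
$$\tfrac{1+\mu}2\ln(1+\mu)+\tfrac{1-\mu}2\ln(1-\mu)\le\mu^2.$$
Pinsker's inequality, averaged over the conditioning, gives
$$\mathbb P(E)\le\mathbb P_0(E)+\sigma\sqrt Q. \tag{3}$$

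The same argument, with $\pi$ in place of $\xi$, applies to each position in $T$. If a support action is returned, one of the $2s\le2k$ support actions is the first. Summing (2) and (3) over them proves (1).

If (1) is at least $2/3$, one of its terms is at least $1/3$. Then either $Q\ge K/(12k)$ or
$$Q\ge\frac1{36k^2\sigma^2}\ge\frac{(c_0(k-4))^{k-4}}{36k^2}.$$
Since $k-4\ge k/5$, the last expression is at least $(ck)^k$ for a small enough absolute constant $c$. ∎

For bounded $k$ there is a different obstacle. The next lemma transfers the $\sqrt K$ bound of Hazan and Koren (2016) to our class of games. It applies the argument of Aldous (1983) to a binary variant of the weak bigger-number game of Zhang and Sandholm (2024). This is the only place where we use adversarial tie-breaking.

**Lemma 4** *For all $K\ge2$, $N(K,2)\ge\sqrt K/4$.*

**Proof** Give the rows and the columns ranks $1,\dots,K$ by two independent uniform permutations. Let $M_{ij}=1$ exactly when row $i$ has a larger rank than column $j$, except that the $2\times2$ block of ranks $K-1,K$ is the identity. Mixing the two top actions equally guarantees $1/2$ to each player and makes every lower-ranked reply strictly worse. Since the identity block has a unique NE, $M$ is $2$-sparse.

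If the largest rank in the support of a submitted strategy is $\rho\le K-3$, the oracle returns the action of rank $\rho+1$. This action wins surely, so it is a best response. In all other cases the oracle returns the best response of lowest rank.

Reveal to the algorithm the ranks of the actions in its population. A new action that it adds by choice then has a rank uniform among those not yet seen on its side. Suppose that it makes at most $Q$ moves, where $1\le Q\le\sqrt K/4$. The probability that some new action added by choice has rank above $K-Q-2$ is at most
$$Q(Q+2)/(K-Q)\le1/5.$$
Outside this event, each oracle call raises the largest rank by at most one. No rank then exceeds $K-2$, and the algorithm fails. ∎

### 3.4. Stability of the equilibrium

Theorem 7 of Auger et al. (2014) bounds $\|y-y^*\|_\infty$ by $2k^k(V(y)-v)$. To meet our lower bound we need roughly the square root of that constant. The following error bound, of the kind introduced by Hoffman (1952), provides it because one determinant cancels.

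**Lemma 5** *Let $M\in\{0,1\}^{K\times K}$ be $k$-sparse. Every nonzero coordinate of $x^*$ and $y^*$ is at least $1/H$. For all $x,y\in\Delta$,*
$$\|y-y^*\|_\infty\le H\,(V(y)-v),\qquad \|x-x^*\|_\infty\le H\,\big(v-\min_j(M^Tx)_j\big).$$

**Proof** Put
$$W=\begin{pmatrix}M_{S,T}&-\mathbf 1\\ \mathbf 1^T&0\end{pmatrix}.$$
If $W(z;\tau)=0$, then $M_{S,T}z=\tau\mathbf 1$ and $\mathbf 1^Tz=0$. Multiplying by $x^*$ gives $\tau=v\mathbf 1^Tz=0$. By (B), $y^*+tz$ is optimal for small $|t|$, so $z=0$. The same reasoning applies to $W^T$. Hence $W$ is square and nonsingular. Let $d=|\det W|$.

By Hadamard's inequality, a determinant of order at most $k+1$ with entries in $\{0,\pm1\}$ has absolute value at most $H$. So $d\le H$. By Cramer's rule, $\|W^{-1}b\|_\infty\le H/d$ for every $0/1$ vector $b$.

We have $W(y^*_T;v)=(0;1)$ and $W^T(x^*_S;-v)=(0;-1)$. Thus $v$ and all coordinates of $x^*,y^*$ are integer multiples of $1/d$, which proves the first claim. The numbers $g_j=(M^Tx^*)_j-v$ for $j\notin T$ are also multiples of $1/d$, and they are positive by (B).

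Given $y\in\Delta$, put $\rho_i=V(y)-(My)_i\ge0$ for $i\in S$, and let $\Gamma=\sum_{i\in S}\rho_i+\sum_{j\notin T}y_j$. Then
$$V(y)-v=\sum_{i\in S}x^*_i\rho_i+\sum_{j\notin T}g_jy_j\ge\Gamma/d. \tag{4}$$
Also,
$$W\big(y_T-y^*_T;\ V(y)-v\big)=-\sum_{i\in S}\rho_i\,(e_i;0)-\sum_{j\notin T}y_j\,(M_{S,j};1).$$
It follows that $|y_j-y^*_j|\le\Gamma H/d$ for $j\in T$. For $j\notin T$ we have $y_j\le\Gamma\le\Gamma H/d$. Now (4) gives the bound on $y$. The bound on $x$ follows by considering the game $\mathbf 1\mathbf 1^T-M^T$. ∎

The constant $H$ is optimal up to a factor $2^{O(k)}$. To see this, take the games of Theorem 3 with $k$ fixed and $K$ large, and let $y$ be uniform. In each row, the entries outside $T$ are independent signs of mean at most $\sigma$. By Hoeffding's inequality, $V(y)-v\le2\sigma$ with high probability, whereas $\|y-y^*\|_\infty\ge1/(2k)$.

### 3.5. Cost of the algorithms

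**Lemma 6** *Alg. 1 always returns a pair with $\mathrm{gap}_F\le\epsilon$. With probability at least $1-\delta$, it makes $O\big(\sqrt K\,\epsilon^{-1}\log^{3/2}(K/(\epsilon\delta))\big)$ moves.*

**Proof** An improving answer is new to the population, so every step ends.

*Accuracy.* Put $f(q)=M(\hat y+\lambda q)/\lambda$. Then
$$F(e_i,q)-F(e_{i'},q)=f_i(q)-f_{i'}(q),\qquad f(q)-f(\tilde q)=M(q-\tilde q).$$
Each coordinate of $f$ varies by at most $1$ over $\Delta$. So a best response to one strategy is within $2$ of optimal against any other, and the same holds for columns. Hence $\mathrm{gap}_F(p_0,q_0)\le4$. The gaps of $F$ and $G$ differ by at most $2\beta$, so $\mathrm{gap}_G(p_0,q_0)\le5$.

Consider the last trial of step $t$. The maximum of $G(\cdot,q_t)$ over all rows is attained in $R\subseteq I$ or at the oracle's answer. That answer is not improving, so the maximum is attained in $I$, and therefore at $p'$. Likewise $q'$ minimizes $G(p_t,\cdot)$. As $G$ is affine in each argument,
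$$\begin{aligned}\mathrm{gap}_G(p_t,q_t)&=G(p',q_t)-G(p_t,q')\\&=(1-\eta)\big(G(p',q_{t-1})-G(p_{t-1},q')\big)\\&\le(1-\eta)\,\mathrm{gap}_G(p_{t-1},q_{t-1}).\end{aligned}$$
After $L$ steps, $\mathrm{gap}_G\le\beta$ and $\mathrm{gap}_F\le3\beta=\epsilon$.

*A finite family of paths.* The path $(q_t)$ depends on $R$, so we approximate it within a family fixed in advance. We use sampling, as in Althöfer (1994) and Lipton and Young (1994).

Call $(\tilde q_t)_{0\le t\le L}$ a *coarse path* if $\tilde q_0$ is pure and $\tilde q_t=(1-\eta)\tilde q_{t-1}+\eta z_t$, where each $z_t$ is an average of $n$ pure strategies. There are at most $K^{nL+1}$ coarse paths. We claim that every execution admits one with
$$\|M(\tilde q_t-q_t)\|_\infty\le\eta\quad\text{for all }t. \tag{5}$$

Fix the execution. Take $\tilde q_0=q_0$, and let $z_t$ average $n$ independent draws from the $q'$ accepted at step $t$. A coordinate of $M(\tilde q_t-q_t)$ is a sum of independent centered variables. The $n$ variables from step $t'\le t$ lie in intervals of length $\eta(1-\eta)^{t-t'}/n$, and the squares of all these lengths sum to at most $\eta/n$. By Hoeffding's inequality, (5) fails with probability at most $2KLe^{-2\eta n}<1$. This proves the claim.

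*Counting improving rows.* For a coarse path and a set $D\subseteq\{1,\dots,L\}$, define
$$U=\bigcup_{t\in D}\Big\{i:\ f_i(\tilde q_{t-1})\ge\max_{i'}f_{i'}(\tilde q_{t-1})-4\eta\Big\}.$$
This gives at most $2^LK^{nL+1}$ sets, all determined before $R$ is drawn. A fixed set of more than $r$ rows misses $R$ with probability at most $e^{-r^2/K}\le e^{-\Lambda}$. So with probability at least $1-\delta/2$, every such $U$ that misses $R$ has at most $r$ elements.

Choose a coarse path satisfying (5), and let $D$ be the set of steps in which an improving row occurs. Suppose that $i$ is improving against $q$ in step $t$. Since $q-q_{t-1}=\eta(q'-q_{t-1})$, we have
$$\|f(q)-f(\tilde q_{t-1})\|_\infty\le2\eta.$$
Row $i$ maximizes $f(q)$, so $i\in U$. It lies outside $R$ and beats every row of $R$ despite the bonus $\beta=8\eta$. Hence every $h\in R$ satisfies
$$f_h(\tilde q_{t-1})\le f_h(q)+2\eta<f_i(q)-6\eta\le\max_{i'}f_{i'}(\tilde q_{t-1})-4\eta.$$
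Thus $U$ contains all improving rows and misses $R$.

With probability at least $1-\delta/2$ there are therefore at most $r$ improving rows, and the same holds for columns. In that case there are at most $L+2r$ trials and at most $6r+2L+2$ moves. Since $\Lambda=O(\epsilon^{-2}\log^3(K/(\epsilon\delta)))$, the bound follows. ∎

**Lemma 7** *Let $2\le k\le K$. On a $k$-sparse game, Alg. 2 always outputs the NE. With probability at least $2/3$, it makes $O\big(\sqrt K\,k^{k/2}(k\log K)^4\big)$ moves.*

**Proof** We show by induction that the round with parameter $\lambda$ starts with vectors of mass $1-\lambda$ satisfying, coordinatewise,
$$\hat x\le(1-\lambda/2)x^*,\qquad \hat y\le(1-\lambda/2)y^*. \tag{6}$$
This holds for $\lambda=1$.

Assume (6), and let $x,y$ be the strategies found in the round. For every row $i$, the strategy $(1-\lambda/2)x^*+(\lambda/2)e_i$ has the form $\hat x+\lambda z$ with $z\in\Delta$. If $i$ is a best response to $y$, this strategy earns at least $v+\frac\lambda2(V(y)-v)$ against $y$. The column player has a symmetric deviation. Lemma 6 then gives
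$$\lambda^2\epsilon\ \ge\ \tfrac\lambda2\big(V(y)-v\big)+\tfrac\lambda2\big(v-\min_j(M^Tx)_j\big).$$

Both terms are nonnegative. By Lemma 5, $\|x-x^*\|_\infty$ and $\|y-y^*\|_\infty$ are at most $2\lambda\epsilon H=\lambda/(8k)$. Consequently
$$x^*_i-\lambda/(4k)\le x^-_i\le x^*_i\quad\text{for all }i. \tag{7}$$
Summing over $S$ gives $\|x^-\|_1\ge1-\lambda/4$. The new $\hat x$ is then at most
$$\frac{1-\lambda/2}{1-\lambda/4}\,x^*\le(1-\lambda/4)x^*.$$
The same holds for $\hat y$, which proves (6) for $\lambda/2$.

In the last round $\lambda\le1/H$. By (7) and Lemma 5, the support of $x^-$ is exactly $S$. Likewise that of $y^-$ is $T$, and the output is correct by (B).

With probability at least $2/3$, all $\ell+1=O(k\log K)$ calls obey the bound of Lemma 6. In each call $\epsilon^{-1}=O(k^{3/2}k^{k/2})$ and $\log(K/(\epsilon\delta))=O(k\log K)$. Multiplying these estimates gives the result. ∎

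### 3.6. Application to sparse binary games

**Theorem 8** *There are absolute constants $c,c'>0$ such that, for $2\le k\le K/2$,*
$$\max\Big\{\frac{\sqrt K}4,\ \min\Big\{\frac K{12k},\,(ck)^k\Big\}\Big\}\le N(K,k)\le\min\Big\{2K,\ c'\sqrt K\,k^{k/2}(k\log K)^4\Big\}.$$

**Proof** The first lower bound is Lemma 4, since $N$ is nondecreasing in $k$. For the second, let the oracle return the best response of least index. Every move is then a selection query, and a correct output requires a support action in the population. Theorem 3 covers $k\ge5$. For $k\le4$ we have $(ck)^k\le1$.

For the upper bounds, either add all $2K$ actions, or run Alg. 2 and stop it if it exceeds the budget of Lemma 7. ∎

Call a pair $a,b\ge0$ *attainable* if, for every $\gamma>0$, we have $N(K,k)=O(K^{a+\gamma}k^{(b+\gamma)k})$ uniformly over $2\le k\le K/2$.

**Corollary 9**

*a) The pair $(a,b)$ is attainable if and only if $a\ge1/2$ and $a+b\ge1$.*

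*b) Fix $\alpha>0$ and let $k=(\alpha+o(1))\ln K/\ln\ln K$. If $\alpha\ge1$, then $N(K,k)=K^{1-o(1)}$. If $\alpha<1$, then*
$$K^{\max\{1/2,\,\alpha\}-o(1)}\le N(K,k)\le K^{(1+\alpha)/2+o(1)}.$$

**Proof** Taking $k=2$ in Theorem 8 shows that $a\ge1/2$ is necessary. Taking $K=k^k$ gives $N(K,k)\ge k^{(1-o(1))k}$, so $a+b\ge1$ is necessary.

Conversely, the case $a\ge1$ is immediate. For $1/2\le a\le1$,
$$\min\{K,\ \sqrt K\,k^{k/2}\}\le K^{2a-1}\big(\sqrt K\,k^{k/2}\big)^{2-2a}=K^ak^{(1-a)k},$$
and $(k\log K)^4=O(K^\gamma k^{\gamma k})$. This proves a).

For b), substitute $k^k=K^{\alpha+o(1)}$ and $2^{O(k)}=K^{o(1)}$ in Theorem 8. ∎

Theorem 3 also has a consequence in the original setting, where no oracle is available. One of the subroutines proposed by Auger et al. (2014) is the method of Grigoriadis and Khachiyan (1995). In its two-player form, an iteration draws a row and a column from softmax distributions against the opponent's earlier draws, and then reads that row and column. The output is the pair of empirical frequencies.

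**Corollary 10** *Let $k\ge5$ and $K\ge12k^{k+1}$. Suppose that this method, with any step sizes and followed by rounding or by solving a truncated game, finds the NE of every $k$-sparse game with probability at least $2/3$. Then in the worst case it performs at least $(ck)^k/2$ iterations, and hence $\Omega(K(ck)^k)$ entry reads.*

**Proof** An iteration amounts to two selection queries. Rounding and truncation use only actions that have been drawn. Apply Theorem 3. ∎

## 4. Conclusion

For binary games with a unique $k$-sparse NE, best-response oracles can replace $K$ by $K^{1-\theta}$ in the number of moves for every fixed $0<\theta\le1/2$. The price is a factor $k^{(\theta+o(1))k}$, which is both necessary and sufficient up to powers of $\log K$. Values $\theta>1/2$ are impossible when ties are arbitrary. Of the two targets named by Auger et al. (2014), $\sqrt K$ thus comes with the factor $k^{k/2}2^{\pm O(k)}$ in this model, and $\log K$ is out of reach.

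### Practical relevance

Methods that grow a population of strategies are often motivated by the hope that the equilibrium has small support. Theorem 3 shows that this property alone is not enough, even with win-lose payoffs and a unique NE. With supports of size about $\ln K/\ln\ln K$, any method based on selection queries may need $K^{1-o(1)}$ of them before it finds one support action. Our games are built to be ill-conditioned, so they say nothing against the gains that Auger et al. (2014) observed on a card game.

### Extensions

The lower bounds carry over to rational entries and to stochastic rewards, since both settings contain deterministic binary games.

For running time, the algorithm of Hazan and Koren (2016) at precision $1/(5H^2)$ identifies the supports by Lemma 5. This gives time $\sqrt K\,k^{O(k)}\,\mathrm{polylog}\,K$. By Theorem 8, the factor $k^{O(k)}$ cannot be replaced by $k^{o(k)}$, even if $\sqrt K$ is relaxed to $K^{1-\theta}$ for any fixed $\theta>0$.

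### Further work

We do not know the exact exponent of $N(K,k)$ at each $0<\alpha<1$ in Corollary 9 b). We also do not know whether all pairs in Corollary 9 a) are attainable for running time, since Alg. 1 makes free use of the payoffs within its population. Finally, the lower bounds charge for every action in a submitted strategy. They do not cover oracles that accept a short description of a dense strategy at unit cost.
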